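\documentclass[a4paper,twoside]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{ex}[theorem]{Example}

\def\leq{\leqslant}
\def\geq{\geqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cost}{\mathcal{C}}

\title{Second level sensitivity analysis\\ of bounded computer codes with many inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

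\begin{document}
\maketitle

\begin{abstract}
In a second level sensitivity analysis, the distributions of the $p$ independent inputs of a computer code are drawn independently from a prior, and their effects on the output distribution are measured in Wasserstein distance. The Pick-Freeze method needs a new nested sample for each input. We consider all measurable codes valued in $[0,1]$ and an arbitrary known prior, common to the inputs. We show that the number of runs is governed by one function $\Lambda$ of the prior, which compares the variability between the input distributions with the variability within them. First, whatever the code and $p$, at most $C(1+\Lambda(c\eps))\eps^{-2}$ distributions have a total Wasserstein--Fr\'echet effect larger than $\eps$. Second, this number multiplied by $\log^4(1/\eps)\log p$ is a sufficient number of runs to estimate all the total effects within $\eps$. No density is needed. Third, every adaptive procedure needs $c\,s\log(ep/s)$ runs, where $s=\min\{p,\Lambda(C\eps)\eps^{-2}\}$. The constants are universal. Hence, for each non-degenerate prior and each small fixed accuracy, the cost is either logarithmic or at least linear in $p$, and we give the exact criterion. The same alternative holds for the normalized indices when their denominator is bounded from below.
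\end{abstract}

\section{Introduction}

An expensive computer code often has tens or hundreds of uncertain inputs, and one of the first tasks of the analyst is to find those that can be neglected. The usual tool is the total Sobol index \cite{Sobol,HS}. Its Pick-Freeze estimation \cite{Janon,Jansen} requires a new sample for each input, so that the number of runs is proportional to the number $p$ of inputs. Rank statistics remove this factor for the first order indices of real inputs \cite{GGKL}. However, a first order index ignores interactions and cannot justify neglecting an input.

The distributions of the inputs are themselves rarely known. Second level sensitivity analysis asks which of them matter \cite{Morio,Lemaitre,MML,HG}. Fort, Klein and Lagnoux \cite{FKL} gave this problem the following form. Each input distribution is drawn from a prior. The output distribution is then a random element of a Wasserstein space, to which they attach two families of indices, based respectively on Fr\'echet means and on balls. They estimate second level indices by treating the problem as a stochastic code. The distributions are drawn $N$ times, the code is run $n$ times for each draw, and the operation is repeated for each input, which makes $(p+1)Nn$ runs. They single out the linear growth in $p$ as a main weakness of the Pick-Freeze method, and they observe that rank statistics do not cover their second level example.

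In this work, we determine when the factor $p$ can be removed and what replaces it. The code is only assumed to be measurable and valued in $[0,1]$. The prior is known but arbitrary, so it may be nonparametric and may charge mutually singular distributions. Given two independent draws $\mu,\mu'$ from the prior, let $\Lambda(\eps)\in[0,\infty]$ be the best constant in
\[
\E\Bigl|\int g\,d\mu-\int g\,d\mu'\Bigr|\leq \sqrt{\Lambda(\eps)\,\E[\Var_\mu(g)]}+\eps,\qquad 0\leq g\leq 1.
\]
This is a ratio of epistemic to aleatory variability, and it involves neither the code nor $p$. We prove that all the first order and total Fr\'echet effects, that is, the numerators of the indices, can be estimated with root mean square error $\eps$ from
\[
C\bigl(1+\Lambda(c\eps)\bigr)\,\eps^{-2}\log^4(1/\eps)
\]
runs, whatever $p$. A further factor $\log p$ controls the largest error. Conversely, for every prior common to the inputs, controlling the largest error requires $c\Lambda(C\eps)\eps^{-2}\log p$ runs for large $p$ if $\Lambda(C\eps)$ is finite, and $cp$ runs if it is infinite. Ordinary sensitivity analysis is in the second case. The priors used in \cite{FKL}, the Dirichlet processes, and all the priors on a family of positive densities are in the first one. For these priors, screening the input distributions is therefore exponentially cheaper in $p$, in the worst case, than screening the inputs themselves.

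The plan is the following. Section \ref{sec:indices} defines the indices and their cost. Section \ref{sec:prior} studies the function $\Lambda$. In Section \ref{sec:count}, we count the influential distributions. Section \ref{sec:est} reviews earlier work and contains the design of experiments and the main theorems. The longer proofs are gathered in Appendix \ref{sec:proofs}.

\section{Second level sensitivity indices}\label{sec:indices}

A \emph{code} is a Borel function $f$ from a product $E_1\times\dots\times E_p$ of standard Borel spaces to $[0,1]$. For each $i$, we are given a \emph{prior} $\Pi_i$, namely a probability measure on the set of probability measures on $E_i$. Let $\mu_1,\mu_1',\dots,\mu_p,\mu_p'$ be independent, with $\mu_i$ and $\mu_i'$ of law $\Pi_i$. The output of interest is the random cumulative distribution function (c.d.f.)
\[
\F(y)=(\mu_1\otimes\dots\otimes\mu_p)(f\leq y),\qquad y\in[0,1].
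\]
We write $\F'$ for the c.d.f.\ obtained with $\mu_1',\dots,\mu_p'$, and $\F^{(i)}$ for the one obtained when only $\mu_i$ is replaced by $\mu_i'$. We address three questions.
\begin{description}
\item[Question 1] How many input distributions can be influential at the same time?
\item[Question 2] Can their effects be estimated from a number of runs that does not depend on $p$?
\item[Question 3] What is the smallest possible number of runs?
\end{description}
Throughout, $c$ and $C$ denote positive universal constants, whose values may change between occurrences.

\subsection{The Fr\'echet indices and their cost}

Let $F^-$ denote the quantile function of a c.d.f.\ $F$. The Wasserstein distances are given by $W_q^q(F,G)=\int_0^1|F^--G^-|^q$. For $\mathbf u\subset\{1,\dots,p\}$, the Fr\'echet index of \cite[Section 4.2]{FKL} is $S^{\mathbf u}=V^{\mathbf u}/V$, where
\[
V^{\mathbf u}=\int_0^1\Var\bigl(\E[\F^-(t)\mid \mu_j,\ j\in\mathbf u]\bigr)dt,\qquad V=\int_0^1\Var(\F^-(t))\,dt\leq\frac14 .
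\]
We call $V^i=V^{\{i\}}$ the \emph{first order effect} of $\mu_i$, and $\tau_i=V-V^{\{1,\dots,p\}\setminus\{i\}}$ its \emph{total effect}. The total index is $S^i_{\rm tot}=\tau_i/V$. Writing variances and conditional variances as half mean squared differences, one gets
\begin{equation}\label{eq:PF}
V=\tfrac12\E[W_2^2(\F,\F')],\qquad \tau_i=\tfrac12\E[W_2^2(\F,\F^{(i)})],\qquad V-V^i=\tfrac12\E[W_2^2(\F',\F^{(i)})].
\end{equation}
When each $\mu_i$ is a Dirac mass at a random point $X_i$, these are the usual Sobol quantities of $f(X_1,\dots,X_p)$.

A \emph{procedure with $T$ runs} knows the priors, may use auxiliary randomness, and evaluates $f$ at $T$ points at most. Each point may depend on the values already observed. Only the runs of the code are counted.

\begin{definition}
The \emph{cost} $\cost_p(\eps)$ is the least $T$ for which some procedure with $T$ runs satisfies
\[
\P\Bigl(\max_{1\leq i\leq p}|\widehat\tau_i-\tau_i|\leq\eps\Bigr)\geq \frac23\qquad\text{for every code } f.
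\]
For $v>0$, the cost $\cost_p(\eps,v)$ is defined in the same way, with the indices $S^i_{\rm tot}$ in place of the effects $\tau_i$, and for the codes such that $V\geq v$.
\end{definition}

\subsection{An outline of the answers}

Suppose that, in one run, each input is drawn from $\mu_j'$ with a probability proportional to a rate $z$, and from $\mu_j$ otherwise. This run is informative about the $p$ substitutions at once. Unfortunately, it describes each of them in the wrong environment, since a positive fraction of the other inputs has been switched too. The right environment corresponds to $z=0$, where nothing is learnt.

The key point is that the mixtures with a \emph{negative} or complex rate, which are not probability measures, still define $L^2$ contractions on average over the prior. The aleatory variance compensates for the negative mass. Contractions tensorize, so the dependence on $z$ is analytic and bounded in a disc that does not shrink with $p$, and one can extrapolate to $z=0$. For a general prior, the switching probability is allowed to depend on the pair $(\mu_j,\mu_j')$. A duality argument shows that a good choice exists as soon as $\Lambda$ is finite. In the other direction, each function $g$ that forces $\Lambda$ to be large yields a large family of codes that any procedure must tell apart.

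\section{Epistemic and aleatory variability of a prior}\label{sec:prior}

\subsection{Definition}

In this section, $\Pi$ is a prior for an input valued in $E$, and $\mu,\mu'$ are independent with law $\Pi$. For a bounded Borel function $g$ on $E$, with real, complex or vector values, we set $\mu g=\int g\,d\mu$ and
\[
\Delta g=\mu'g-\mu g,\qquad D(g)=\E|\Delta g|,\qquad A(g)=\E\Bigl[\int|g-\mu g|^2d\mu\Bigr].
\]
Thus $D(g)$ is an epistemic deviation and $A(g)$ is an aleatory variance.

\begin{definition}
For $\eps\geq0$, $\Lambda(\eps)$ is the least $\Lambda\in[0,\infty)$ such that
\begin{equation}\label{eq:Lambda}
D(g)\leq\sqrt{\Lambda A(g)}+\eps\qquad\text{for every Borel } g:E\to[0,1],
\end{equation}
and $\Lambda(\eps)=\infty$ if there is none. The prior is \emph{overlapping} if $\Lambda(\eps)<\infty$ for every $\eps>0$.
\end{definition}

Inequality \eqref{eq:Lambda} is an $L^1$ variant of the weak Poincar\'e inequalities of R\"ockner and Wang \cite{RW}. The function $\Lambda$ is non-increasing. Let $D^*=\sup_BD(\ind_B)$, the supremum being over the Borel sets. The prior is \emph{non-degenerate} if $\mu$ is not almost surely constant, that is, if $D^*>0$. Clearly, $\Lambda(\eps)>0$ for $\eps<D^*$.

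\begin{prop}\label{prop:crit}
A prior is overlapping if and only if $A(g_n)\to0$ implies $D(g_n)\to0$, for Borel functions $g_n:E\to[0,1]$. If $\mu$ is almost surely dominated by a fixed $\sigma$-finite measure, this holds if and only if there is no Borel set $B$ such that $\mu(B)$ is a non-constant Bernoulli variable.
\end{prop}

\begin{proof}
The first implication follows from \eqref{eq:Lambda}. Conversely, if $\Lambda(\eps)=\infty$ for some $\eps>0$, there are functions $g_n$ with $1\geq D(g_n)>\sqrt{nA(g_n)}+\eps$, so that $A(g_n)\to0$ and $D(g_n)>\eps$.

A set $B$ as in the statement satisfies $A(\ind_B)=0<D(\ind_B)$, so the prior is not overlapping. Assume now that the prior is dominated by $\lambda$ and is not overlapping, and take $g_n$ as above. Along a subsequence, $g_n$ converges weakly$^*$ in $L^\infty(\lambda)$ to some $g:E\to[0,1]$, hence weakly in $L^2(\mu)$ for every $\mu\ll\lambda$. Dominated convergence gives $D(g)\geq\eps$. Weak lower semicontinuity and Fatou's lemma give $A(g)=0$. Therefore, almost surely, $g=\mu g$ holds $\mu$-almost everywhere, while $\mu g$ is not constant. It remains to take $B=\{g>t\}$ with $0<\P(\mu g>t)<1$.
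\end{proof}

In particular, every prior on a family of positive densities is overlapping, however heavy its tails.

\subsection{Switching weights}

The next result turns \eqref{eq:Lambda} into a design of experiments.

\begin{theorem}\label{th:weights}
There is a universal constant $c_0\in(0,1)$ with the following property. Let $0<\eps<1$ and assume $\Lambda(c_0\eps)<\infty$. Then there is a symmetric Borel function $w=w(\mu,\mu')\in[0,1]$ such that
\begin{equation}\label{eq:adm}
\E\bigl[w\,|\Delta g|^2\bigr]\leq A(g)\qquad\text{for every bounded Borel } g:E\to\mathbb C,
\end{equation}
and
\begin{equation}\label{eq:size}
\P(w=0)\leq\eps,\qquad \E\bigl[w^{-1}\ind_{\{w>0\}}\bigr]\leq C\bigl(1+\Lambda(c_0\eps)\bigr).
\end{equation}
\end{theorem}

Passing from an $L^1$ inequality to a weighted $L^2$ inequality by separation is the method of the Nikishin--Maurey factorization theorems \cite{Maurey}. A qualitative statement of the same kind is Marrakchi's theorem that strongly ergodic actions have a local spectral gap \cite{Marrakchi}. Our proof is self-contained. It is not constructive in general, but the weight is explicit in the next examples.

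\subsection{Examples}

Assume that $\Var(\mu g)\leq\kappa A(g)$ for all bounded $g$. Since $\E|\Delta g|^2=2\Var(\mu g)$, we have $\Lambda(0)\leq2\kappa$, and the \emph{constant} weight $w=\min\{1,1/(2\kappa)\}$ satisfies \eqref{eq:adm}.

\begin{ex}[Uncertain supports]
Suppose that $\mu\geq\beta\nu$ almost surely, for some $\beta>0$ and a fixed probability measure $\nu$. Then $\int|g-\mu g|^2d\mu\geq\beta|\nu g-\mu g|^2$, so $\kappa=1/\beta$ is suitable. In \cite[Section 6.3]{FKL}, $\mu$ is uniform on an interval with random endpoints in $[0,0.1]$ and $[0.9,1]$. Here $\beta=4/5$ and $w=2/5$. The other priors of that section are covered in the same way.
\end{ex}

\begin{ex}[Uncertain mean]
Let $\mu=\mathcal N(\theta,\sigma^2)$ with $\theta\sim\mathcal N(0,\varsigma^2)$. The Cauchy--Schwarz inequality gives $|\partial_\theta\,\mu g|^2\leq\Var_\mu(g)/\sigma^2$. By the Gaussian Poincar\'e inequality, one may take $\kappa=\varsigma^2/\sigma^2$.
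\end{ex}

\begin{ex}[Dirichlet process]\label{ex:DP}
Let $\mu$ be a Dirichlet process with concentration $\alpha>0$ and diffuse mean $\bar\mu$ \cite{Ferguson}. Then $\mu$ and $\mu'$ are almost surely mutually singular. One has $\Var(\mu g)=\Var_{\bar\mu}(g)/(1+\alpha)$ and $A(g)=\alpha\Var(\mu g)$, so $\kappa=1/\alpha$. If $\alpha\leq1$ and $\bar\mu(B)=1/2$, then $D(\ind_B)\geq2\Var(\mu(B))\geq1/4$ and $A(\ind_B)\leq\alpha/4$. Consequently,
\[
\frac1{16\alpha}\leq\Lambda(\eps)\leq\frac2\alpha\qquad\text{for }\alpha\leq1\text{ and }\eps\leq\frac18 .
\]
\end{ex}

By contrast, if $\mu=\delta_X$ with $X$ non-constant, then $A\equiv0$ and the prior is not overlapping. This is the case of first level sensitivity analysis.

\section{The number of influential distributions}\label{sec:count}

From now on, if the priors differ, $\Lambda(\eps)$ denotes the largest of their $p$ constants. The following theorem answers Question 1.

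\begin{theorem}\label{th:count}
Let $0<\eps<1$.
\begin{enumerate}
\item For all priors, every $p$ and every code,
\[
\#\{i:\ \tau_i\geq\eps\}\leq C\bigl(1+\Lambda(c_0\eps)\bigr)\eps^{-2}.
\]
\item Assume that the priors are equal and that $\Lambda(13\eps)>0$. Let $J\subset\{1,\dots,p\}$ satisfy $\#J\leq1+\Lambda(13\eps)/(500\eps^2)$. Then there is a code $f_J$ with values in $\{0,1\}$, depending only on the inputs in $J$, such that $\tau_i\geq\eps$ for all $i\in J$.
\end{enumerate}
\end{theorem}

Thus sparsity, which is usually an assumption on the code, is a consequence of the overlap of the prior. A precursor of the first assertion is the bound on the number of coordinates with a large noisy influence on the discrete cube \cite[Chapter 2]{OD}.

\section{Estimation of all the effects from one design}\label{sec:est}

\subsection{State of the art}

Apart from the nested design of \cite{FKL}, the closest methods reuse runs through likelihood ratios. Morio \cite{Morio} and Lema\^itre et al.\ \cite{Lemaitre} reweight one sample to evaluate a failure probability under modified input densities. Meynaoui, Marrel and Laurent \cite{MML} build a single loop estimator of second level kernel indices in the same manner. When $\mu_i'$ has a square integrable density with respect to $\mu_i$, this idea already gives access to all the $\F^{(i)}$ from one sample of $\mu_1\otimes\dots\otimes\mu_p$. It does not do so when the supports move or when the distributions are singular. Sampling from a dominating product measure instead involves a product of $p$ ratios, whose variance is in general exponential in $p$.

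In the simulation literature, Song and Nelson \cite{SN} assess the contributions of the input distributions to the mean output through a regression metamodel, and Lam and Qian \cite{LQ} reduce the cost of the nested bootstrap by subsampling. The allocation of a nested budget for ordinary Sobol indices is studied in \cite{ZC}. We are not aware of an earlier bound free of $p$ for general priors, nor of a lower bound for the second level problem.

Our design uses three known devices. Perturbing all the factors at random goes back to random balance experiments \cite{Satt}; see also \cite{Spall}. Polynomial interpolation in a noise parameter is used for Boolean functions by De, Mossel and Neeman \cite{DMN}. The multilevel Monte-Carlo method is due to Heinrich \cite{Heinrich} and Giles \cite{Giles}.

\subsection{Estimation procedure}\label{ssec:proc}

Fix $\eps\in(0,1/2]$ with $\Lambda(c_0\eps)<\infty$. Let $w_i=w_i(\mu_i,\mu_i')$ be the weights of Theorem \ref{th:weights}, and set
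\[
M=1+\max_i\E\bigl[w_i^{-1}\ind_{\{w_i>0\}}\bigr]\leq C\bigl(1+\Lambda(c_0\eps)\bigr).
\]
For a level $k\geq1$ and $r=1,\dots,k$, define
\[
\vartheta_r=\frac{(2r-1)\pi}{4k},\qquad z_r=\frac{\sin^2\vartheta_r}{2},\qquad b_r=\frac{(-1)^{r-1}}{k}\cot\vartheta_r ,
\]
and let $(q_r)$ be the probability vector proportional to $(|b_r|/\sqrt{z_r})$. Given the pairs $(\mu_j,\mu_j')$, a \emph{switched run} consists of three steps.
\begin{enumerate}
\item Draw $r$ with probability $q_r$, then independent Bernoulli variables $\xi_j$ with parameters $z_rw_j$.
\item Independently for each $j$, draw $X_j$ from $\mu_j'$ if $\xi_j=1$ and from $\mu_j$ otherwise.
\item Compute $f(X)$, and record for every $i$ the coefficient
\[
R_i=\frac{b_r}{q_r}\cdot\frac{\xi_i-z_rw_i}{z_rw_i(1-z_rw_i)},\qquad\text{with } R_i=0\text{ if }w_i=0 .
\]
\end{enumerate}

At level $k$, we perform $4^k$ ordinary runs under $\bigotimes\mu_j$ and $4^k$ under $\bigotimes\mu_j'$. Their empirical c.d.f.'s are denoted by $\widehat\F_k$ and $\widehat\F_k'$. We also perform $n_k=\lceil Mk^24^k\rceil$ switched runs $(X^l,R^l)$. All these runs are independent given the distributions. Let $\widehat\F_k^{(i)}$ be the projection in $L^2([0,1])$ of the function
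\begin{equation}\label{eq:raw}
y\longmapsto\widehat\F_k(y)+\frac1{n_k}\sum_{l=1}^{n_k}R_i^l\,\ind_{\{f(X^l)\leq y\}}
\end{equation}
on the closed convex set of non-decreasing functions valued in $[0,1]$. We identify these functions with the c.d.f.'s of the distributions on $[0,1]$. The same runs serve for all $i$.

\begin{prop}\label{prop:emul}
Let $\widetilde\F^{(i)}$ be equal to $\F^{(i)}$ if $w_i>0$ and to $\F$ otherwise. For every code, every $i$ and every $k\geq1$,
\[
\E\int_0^1\bigl(\widehat\F_k^{(i)}(y)-\widetilde\F^{(i)}(y)\bigr)^2dy\leq C\,4^{-k}.
\]
\end{prop}

Now set $Y_{i,k}=\frac12W_2^2(\widehat\F_k,\widehat\F_k^{(i)})$ and $Y_{i,0}=0$. Given an integer $L\geq1$ and $N_k=L\,4^{L-k}$, our estimator is
\begin{equation}\label{eq:ml}
\widehat\tau_i=\sum_{k=1}^L\frac1{N_k}\sum_{m=1}^{N_k}\bigl(Y_{i,k}-Y_{i,k-1}\bigr)^{(k,m)} .
\end{equation}
The terms $(k,m)$ are independent. In each of them, the two levels are computed with the same draw of the distributions. The two other expectations in \eqref{eq:PF} are estimated in the same way and from the same runs, which gives $\widehat V$ and $\widehat V^i$. This answers Question 2.

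\begin{theorem}\label{th:upper}
Let $0<\eps\leq1/2$ and assume $\Lambda(c_0\eps)<\infty$. For a suitable $L$ depending only on $\eps$, the procedure uses at most
\[
C\bigl(1+\Lambda(c_0\eps)\bigr)\,\eps^{-2}\log^4(1/\eps)
\]
runs. For every $p$ and every code valued in $[0,1]$, each of the $2p+1$ estimators $\widehat V$, $\widehat V^i$, $\widehat\tau_i$ has mean square error at most $\eps^2$.
\end{theorem}

\subsection{The number of runs}

We come to Question 3 and to our main result.

\begin{theorem}\label{th:main}
Assume that the $p\geq2$ inputs have the same prior, which is arbitrary. Let $0<\eps\leq1/2$ and $s=\min\{p,\Lambda(39\eps)\eps^{-2}\}$. Then
\begin{equation}\label{eq:main}
c\,s\log\frac{ep}{s}\ \leq\ \cost_p(\eps)\ \leq\ C\,\frac{\min\{p,\,1+\Lambda(c_0\eps/2)\}}{\eps^{2}}\,\log^4\Bigl(\frac1\eps\Bigr)\log p ,
\end{equation}
where the left hand side is $0$ if $s=0$. If $0<v<D^*/8$, then $\cost_p(\eps,v)$ satisfies the same lower bound, and the same upper bound with $\eps v/4$ in place of $\eps$.
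\end{theorem}

Consider a fixed non-degenerate overlapping prior, a small $\eps$ and $p\geq s^2$. Up to a constant depending on the prior, the two sides of \eqref{eq:main} then differ only by the factor $\log^4(1/\eps)$ and by a constant factor in the argument of $\Lambda$. For instance, in Example \ref{ex:DP} with $\alpha\leq1$, $\eps\leq1/312$ and $p\geq(\alpha\eps^2)^{-2}$, we obtain
\[
c\,\frac{\log p}{\alpha\eps^2}\leq\cost_p(\eps)\leq C\,\frac{\log p}{\alpha\eps^2}\log^4(1/\eps).
\]

\begin{cor}\label{cor:dicho}
Fix a non-degenerate prior, common to the inputs. For every sufficiently small fixed $\eps>0$, the following holds as $p\to\infty$.
\begin{enumerate}
\item If the prior is overlapping, $\cost_p(\eps)$ is of exact order $\log p$.
\item Otherwise, $\cost_p(\eps)\geq cp$ and $\cost_p(\eps)=O(p\log p)$.
\end{enumerate}
The same is true of $\cost_p(\eps,v)$ for each fixed $v\in(0,D^*/8)$.
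\end{cor}

\begin{proof}
In the first case, $0<\Lambda(39\eps)<\infty$ as soon as $39\eps<D^*$, so $s$ is a positive constant for large $p$. In the second case, $\Lambda(39\eps)=\infty$ for small $\eps$, so $s=p$. We conclude by Theorem \ref{th:main}.
\end{proof}

\subsection{A central limit theorem}

A variant of \eqref{eq:ml} behaves like the ideal Pick-Freeze estimator, which would observe $N$ exact copies of $(\F,\F',\F^{(1)},\dots,\F^{(p)})$.

\begin{prop}\label{prop:clt}
Assume that $\Lambda(0)<\infty$. For each $N\geq3$, there is a procedure with at most $C(1+\Lambda(0))N\log^5N$ runs such that, for every code with $V>0$ and every $i$,
\[
\sqrt N\bigl(\widehat S^i_{\rm tot}-S^i_{\rm tot}\bigr)\xrightarrow[N\to\infty]{\mathcal L}\mathcal N(0,\sigma_i^2),\qquad
\sigma_i^2=\frac{\Var\bigl(W_2^2(\F,\F^{(i)})-S^i_{\rm tot}W_2^2(\F,\F')\bigr)}{4V^2}.
\]
\end{prop}

\subsection{The indices based on Wasserstein balls}

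Let $\F_1,\F_2$ be two copies of $\F$, independent of each other and of everything else. Set $T(F)=\ind_{\{W_2(\F_1,F)\leq W_2(\F_1,\F_2)\}}$. For the ball index of \cite[Section 4.1]{FKL}, the three quantities in \eqref{eq:PF} are replaced by
\begin{equation}\label{eq:ball}
\tfrac12\P\bigl(T(\F)\neq T(\F')\bigr),\qquad \tfrac12\P\bigl(T(\F)\neq T(\F^{(i)})\bigr),\qquad \tfrac12\P\bigl(T(\F')\neq T(\F^{(i)})\bigr).
\end{equation}
The factor $p$ disappears here too, under a condition on near ties of the kind used in \cite[Proposition 5.1]{FKL}. We do not claim that the dependence on $\eps$ and $\delta$ below is optimal.

\begin{prop}\label{prop:ball}
Let $\eps,\delta\in(0,1/2]$ and assume $\Lambda(c_0\eps)<\infty$. There is a procedure with at most $C(1+\Lambda(c_0\eps))\,\eps^{-3}\delta^{-2}\log^2(1/(\eps\delta))$ runs that estimates each of the $2p+1$ quantities \eqref{eq:ball} with root mean square error at most $C\eps$, for every code such that
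\[
\P\bigl(|W_2^2(\F_1,\F)-W_2^2(\F_1,\F_2)|\leq\delta\bigr)\leq\eps .
\]
\end{prop}

\section{Conclusion}

Viewing second level sensitivity analysis as the study of a stochastic code provides the indices, but it discards a useful fact: the analyst draws the inputs and may mix their distributions. For bounded codes, using this fact replaces the number of inputs in the cost by a ratio of epistemic to aleatory variability. The same ratio controls how many distributions can be influential, and no procedure can avoid it when $p$ is large.

Our bounds concern absolute errors and we have not optimized the constants. We leave open the exact power of $\log(1/\eps)$, the exact cost when $p$ is small or when $\Lambda$ is close to $0$, and the optimal cost of the ball indices.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Notation}

We write $\|\cdot\|$ for the norm of $L^2([0,1])$ and $\imath$ for the imaginary unit. For distributions on $[0,1]$, one has $W_1(F,G)=\int_0^1|F-G|\leq\|F-G\|$. Since their quantile functions are valued in $[0,1]$, it follows that
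\begin{equation}\label{eq:lip}
W_2^2(F,G)\leq\|F-G\|,\qquad |W_2^2(F,G)-W_2^2(\tilde F,\tilde G)|\leq2\|F-\tilde F\|+2\|G-\tilde G\|.
\end{equation}

\subsection{Proof of Theorem \ref{th:weights}}

Let $\eta>0$ be such that $K=1+\Lambda(\eta)$ is finite. We will take $\eta=c_0\eps$.

\paragraph{Step 1: a vector inequality.} We claim that there is a universal $b\geq1$ such that, for every bounded Borel $G:E\to\R^d$, every $d$ and every $t>0$,
\begin{equation}\label{eq:vec}
\E\min\{t,|\Delta G|\}\leq b\bigl(\sqrt{KA(G)}+t\eta\bigr).
\end{equation}
By homogeneity, we may take $t=1$. Let $\zeta$ be a standard Gaussian vector of $\R^d$ and let $U$ be independent and uniform on $[0,2\pi]$. Set $\phi(u)=\frac12+\frac12\cos(\zeta\cdot u+U)$, and denote by $\E_\phi$ the expectation with respect to $(\zeta,U)$. If $x=|u-u'|$, then
\[
\E_\phi|\phi(u)-\phi(u')|^2=\tfrac12\E\sin^2(x\zeta_1/2)\leq x^2,\qquad
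\E_\phi|\phi(u)-\phi(u')|=\tfrac2\pi\E|\sin(x\zeta_1/2)|\geq c\min\{1,x\}.
\]
For the last bound, note that $\E|\sin(x\zeta_1/2)|$ is equivalent to $x\E|\zeta_1|/2$ as $x\to0$, and is always at least $\E\sin^2(x\zeta_1/2)=(1-e^{-x^2/2})/2$.

The function $g=\phi\circ G$ is valued in $[0,1]$. Put $\rho=\E\int|\phi(G)-\phi(\mu G)|^2d\mu$, so that $A(g)\leq\rho$ and $\E_\phi[\rho]\leq A(G)$. By the triangle inequality and \eqref{eq:Lambda},
\[
\E|\phi(\mu'G)-\phi(\mu G)|\leq D(g)+2\sqrt\rho\leq3\sqrt{K\rho}+\eta .
\]
Averaging over $\phi$ and using Jensen's inequality, we obtain \eqref{eq:vec}.

\paragraph{Step 2: a weight for one vector function.} Let $w_*=\eta/K$. Let $\mathcal K$ be the set of symmetric functions $w\in L^2(\Pi\otimes\Pi)$ such that
\[
0\leq w\leq1,\qquad \E\bigl[(w+w_*)^{-1}\bigr]\leq7b^2K .
\]
This set contains the constant $1$. It is convex, bounded and closed, hence weakly compact. We show that
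\begin{equation}\label{eq:inf}
\inf_{w\in\mathcal K}\E\bigl[w|\Delta G|^2\bigr]\leq A(G)
\end{equation}
for every $G$ as in Step 1. Take $a>\sqrt{A(G)}$ and $t=a\sqrt K/\eta$. By \eqref{eq:vec},
\[
\E\min\{t,|\Delta G|\}\leq2ab\sqrt K,\qquad\text{whence}\qquad\P(|\Delta G|>t)\leq2b\eta .
\]
Let $\lambda=a/(2b\sqrt K)$ and $w=\min\{1,\lambda/|\Delta G|\}\,\ind_{\{|\Delta G|\leq t\}}$, with $\lambda/0=\infty$. Then
\[
\E\bigl[(w+w_*)^{-1}\bigr]\leq1+\frac{2ab\sqrt K}{\lambda}+\frac{2b\eta}{w_*}=1+4b^2K+2bK\leq7b^2K,
\]
so $w\in\mathcal K$. Moreover, $\E[w|\Delta G|^2]\leq\lambda\cdot2ab\sqrt K=a^2$. Letting $a$ decrease to $\sqrt{A(G)}$ proves \eqref{eq:inf}.

\paragraph{Step 3: one weight for all functions.} Let $g_1,\dots,g_d$ be bounded real Borel functions. The set of vectors
\[
\bigl(\E[w|\Delta g_l|^2]-A(g_l)\bigr)_{1\leq l\leq d},\qquad w\in\mathcal K,
\]
is convex and compact. Suppose that it does not meet $(-\infty,0]^d$. Strict separation then gives $t_1,\dots,t_d\geq0$ such that $\inf_{w\in\mathcal K}\sum_lt_l(\E[w|\Delta g_l|^2]-A(g_l))>0$. This contradicts \eqref{eq:inf} for $G=(\sqrt{t_l}\,g_l)_{l\leq d}$. Hence the weakly closed sets $\{w\in\mathcal K:\E[w|\Delta g|^2]\leq A(g)\}$ have the finite intersection property. By compactness, some $w\in\mathcal K$ belongs to all of them, and we choose a symmetric Borel version of it. Adding the inequalities for the real and imaginary parts gives \eqref{eq:adm}.

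Finally, replace $w$ by $w\ind_{\{w>w_*\}}$, which preserves \eqref{eq:adm}. Since $w\in\mathcal K$,
\[
\P(w\leq w_*)\leq2w_*\cdot7b^2K=14b^2\eta,\qquad \E\bigl[w^{-1}\ind_{\{w>w_*\}}\bigr]\leq14b^2K .
\]
This is \eqref{eq:size} with $c_0=1/(14b^2)$. \qed

\subsection{Mixtures with a complex rate}

Let $w_j\in[0,1]$ be symmetric weights satisfying \eqref{eq:adm}. Define the complex measures and the disc
\[
\mu_j^z=\mu_j+zw_j(\mu_j'-\mu_j),\qquad \mathbb D=\{z\in\mathbb C:|z|^2-\re z\leq1\}=\bigl\{|z-\tfrac12|\leq\tfrac{\sqrt5}2\bigr\}.
\]

\begin{lemma}\label{lem:contr}
Let $\bar\mu_j=\E[\mu_j]$. For every $z\in\mathbb D$ and every bounded Borel function $h$,
\[
\E\Bigl|\int h\,d(\mu_1^z\otimes\dots\otimes\mu_p^z)\Bigr|^2\leq\int|h|^2\,d(\bar\mu_1\otimes\dots\otimes\bar\mu_p).
\]
\end{lemma}

\begin{proof}
Assume first that $p=1$ and drop the index. Exchanging $\mu$ and $\mu'$ leaves $w$ unchanged and reverses the sign of $\Delta h$. Therefore
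\begin{equation}\label{eq:sym}
\E\bigl[w\,\Delta h\,\overline{\mu h}\bigr]=-\E\bigl[w\,\Delta h\,\overline{\mu'h}\bigr]=-\tfrac12\E\bigl[w|\Delta h|^2\bigr].
\end{equation}
Using $w^2\leq w$, then $z\in\mathbb D$ and \eqref{eq:adm}, we get
\[
\E|\mu^zh|^2\leq\E|\mu h|^2+(|z|^2-\re z)\,\E\bigl[w|\Delta h|^2\bigr]\leq\E|\mu h|^2+A(h)=\int|h|^2d\bar\mu .
\]
For a general $p$, condition on the pairs $(\mu_j,\mu_j')$, $j\geq2$, and apply this inequality to the bounded function $x_1\mapsto\int h(x_1,\cdot)\,d\bigotimes_{j\geq2}\mu_j^z$. Fubini's theorem and an induction conclude.
\end{proof}

\subsection{Proof of Theorem \ref{th:count}}

\paragraph{First assertion.} We may assume $\Lambda(c_0\eps)<\infty$. Take the weights of Theorem \ref{th:weights} and define $M$ as in Section \ref{ssec:proc}. For a fixed $y$, let $H(z)=(\bigotimes_j\mu_j^z)(f\leq y)$. This is a polynomial with values in $L^2(\P)$. By Lemma \ref{lem:contr}, its norm is at most $1$ on $\{|z|\leq1/2\}\subset\mathbb D$. By Cauchy's estimate, the norm of $H'(0)$ is at most $2$. Now $H(0)=\F(y)$ and $H'(0)=\sum_iw_i(\F^{(i)}-\F)(y)$. Exchanging $\mu_i$ and $\mu_i'$ as in \eqref{eq:sym}, we find
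\[
\sum_{i=1}^p\E\bigl[w_i(\F^{(i)}-\F)^2(y)\bigr]=-2\,\E[H'(0)H(0)]\leq4 .
\]
Thus the numbers $e_i=\E[w_i\|\F^{(i)}-\F\|^2]$ have sum at most $4$. By \eqref{eq:PF}, \eqref{eq:lip} and the Cauchy--Schwarz inequality,
\[
2\tau_i\leq\P(w_i=0)+\E\bigl[\|\F^{(i)}-\F\|\ind_{\{w_i>0\}}\bigr]\leq\eps+\sqrt{Me_i}.
\]
Hence $\tau_i\geq\eps$ implies $e_i\geq\eps^2/M$, which happens for at most $4M\eps^{-2}$ indices.

\paragraph{Second assertion.} Let $m=\#J$. If $m=0$, we take $f_J=0$. Otherwise, $\ell=460(m-1)\eps^2$ is smaller than $\Lambda(13\eps)$, so there is $g:E\to[0,1]$ with $D(g)>\sqrt{\ell A(g)}+13\eps$. Set
\[
\lambda=\frac{13\eps}{D(g)}<1,\qquad \chi=\lambda(g-\tfrac12)+\imath\sqrt{1-\lambda^2(g-\tfrac12)^2},\qquad Z_j=\mu_j\chi,\qquad Z_j'=\mu_j'\chi .
\]
Taking real parts shows that $\E|Z_j-Z_j'|\geq\lambda D(g)=13\eps$. The curve $u\mapsto u+\imath\sqrt{1-u^2}$ has squared speed at most $4/3$ on $[-1/2,1/2]$, so $A(\chi)\leq\frac43\lambda^2A(g)$. Therefore
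\[
(m-1)A(\chi)\leq\frac43\cdot\frac{169}{460}\cdot\frac{\ell A(g)}{D(g)^2}\leq\frac12 .
\]
As $|\chi|=1$, we have $\E|Z_j|\geq\E|Z_j|^2=1-A(\chi)$, and so $(\E|Z_j|)^{m-1}\geq1/2$.

For $u\in[0,2\pi]$, let $f_u$ be the indicator of the set $\{x:\re(e^{\imath u}\prod_{j\in J}\chi(x_j))\geq0\}$. Denote by $P_u$ its mean under $\bigotimes\mu_j$, and by $P_u^{(i)}$ its mean when $\mu_i$ is replaced by $\mu_i'$. For every complex number $\omega$ of modulus $1$,
\[
\frac1{2\pi}\int_0^{2\pi}e^{-\imath u}\,\ind_{\{\re(e^{\imath u}\omega)\geq0\}}\,du=\frac\omega\pi .
\]
It follows that, for $i\in J$,
\[
\frac1{2\pi}\int_0^{2\pi}|P_u-P_u^{(i)}|\,du\geq\Bigl|\frac1{2\pi}\int_0^{2\pi}e^{-\imath u}(P_u-P_u^{(i)})\,du\Bigr|=\frac1\pi|Z_i-Z_i'|\prod_{j\in J\setminus\{i\}}|Z_j| .
\]
For two Bernoulli distributions, $W_2^2$ is the absolute difference of the parameters. So $\tau_i(f_u)=\frac12\E|P_u-P_u^{(i)}|$, and the average of this quantity over $u$ is at least $13\eps/(4\pi)>\eps$. By symmetry, $\tau_i(f_u)$ is the same for all $i\in J$. We take $f_J=f_u$ for a value of $u$ where it is at least $\eps$. \qed

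\subsection{Proof of Proposition \ref{prop:emul}}

Define
\[
G_i(z)(y)=\Bigl((\mu_i'-\mu_i)\otimes\bigotimes_{j\neq i}\mu_j^z\Bigr)(f\leq y),
\]
so that $G_i(0)=\F^{(i)}-\F$. Integrating $\ind_{\{f\leq y\}}$ against $\mu_i'-\mu_i$ gives a function of the other inputs which is bounded by $1$. We apply Lemma \ref{lem:contr} to it, conditionally on $(\mu_i,\mu_i')$. This shows that $G_i$, viewed as a polynomial with values in $\mathcal H=L^2(\P\otimes dy)$, has norm at most $1$ on $\mathbb D$.

\paragraph{Mean.} In a switched run, given $r$ and the distributions, the pairs $(\xi_j,X_j)$ are independent and $X_j$ has law $\mu_j^{z_r}$. The conditional covariance of $\xi_i$ and $\ind_{\{f(X)\leq y\}}$ is therefore $z_rw_i(1-z_rw_i)\,G_i(z_r)(y)$. Consequently,
\begin{equation}\label{eq:mean}
\E\bigl[R_i\ind_{\{f(X)\leq y\}}\bigm|(\mu_j,\mu_j')_{j\leq p}\bigr]=\ind_{\{w_i>0\}}\sum_{r=1}^kb_rG_i(z_r)(y).
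\end{equation}

\paragraph{Bias.} The points $x_r=1-4z_r=\cos2\vartheta_r$ are the zeros of the Chebyshev polynomial $T_k$. The values at $x=1$ of the associated Lagrange polynomials are
\[
\frac{T_k(1)}{T_k'(x_r)(1-x_r)}=\frac{(-1)^{r-1}\sin2\vartheta_r}{k(1-\cos2\vartheta_r)}=b_r .
\]
Hence $\sum_rb_rQ(z_r)=Q(0)$ for every polynomial $Q$ of degree less than $k$, including those with coefficients in $\mathcal H$. Since $\sin\vartheta_r\geq(2r-1)/(2k)$, we also have
\begin{equation}\label{eq:cheb}
|b_r|\leq2,\qquad\sum_{r=1}^k\frac{|b_r|}{\sqrt{z_r}}\leq\sum_{r=1}^k\frac{4\sqrt2\,k}{(2r-1)^2}\leq7k .
\end{equation}
Let $Q$ be the Taylor polynomial of order $k-1$ of $G_i$ at $1/2$. By Cauchy's estimates on $\mathbb D$, the coefficient of order $n$ of $G_i$ has norm at most $(2/\sqrt5)^n$. Thus, for $z\in[0,1/2]$,
\[
\|G_i(z)-Q(z)\|_{\mathcal H}\leq\sum_{n\geq k}5^{-n/2}\leq2\cdot5^{-k/2},
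\]
and therefore
\begin{equation}\label{eq:bias}
\Bigl\|\sum_{r=1}^kb_rG_i(z_r)-G_i(0)\Bigr\|_{\mathcal H}\leq2(2k+1)5^{-k/2}\leq C\,2^{-k}.
\end{equation}

\paragraph{Variance.} Since $z_rw_i\leq1/2$, the choice of $q_r$ and \eqref{eq:cheb} give, on $\{w_i>0\}$,
\[
\E\bigl[R_i^2\bigm|(\mu_j,\mu_j')_{j\leq p}\bigr]\leq\sum_{r=1}^k\frac{b_r^2}{q_r}\cdot\frac2{z_rw_i}=\frac2{w_i}\Bigl(\sum_{r=1}^k\frac{|b_r|}{\sqrt{z_r}}\Bigr)^2\leq\frac{98k^2}{w_i}.
\]
So the squared distance in $\mathcal H$ between the average in \eqref{eq:raw} and its conditional mean \eqref{eq:mean} is at most $98k^2M/n_k\leq98\cdot4^{-k}$. Besides, $\E\|\widehat\F_k-\F\|^2\leq4^{-k}$. Together with \eqref{eq:bias}, this shows that the function \eqref{eq:raw} is within $C2^{-k}$ of $\F+\ind_{\{w_i>0\}}G_i(0)=\widetilde\F^{(i)}$ in $\mathcal H$. The projection does not increase the distance to the c.d.f.\ $\widetilde\F^{(i)}$. \qed

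\subsection{Proof of Theorem \ref{th:upper}}

Let $Y_i=\frac12W_2^2(\F,\widetilde\F^{(i)})$. By \eqref{eq:size}, $|\E[Y_i]-\tau_i|\leq\eps/2$. By \eqref{eq:lip} and Proposition \ref{prop:emul},
\begin{equation}\label{eq:level}
\E\bigl[(Y_{i,k}-Y_i)^2\bigr]\leq C4^{-k}
\end{equation}
for $k\geq1$, and this is also true for $k=0$. The sum \eqref{eq:ml} telescopes in expectation, and its terms are independent. Hence
\[
|\E[\widehat\tau_i]-\tau_i|=|\E[Y_{i,L}]-\tau_i|\leq\frac\eps2+C2^{-L},\qquad
\Var(\widehat\tau_i)\leq\sum_{k=1}^L\frac{C4^{-k}}{L4^{L-k}}=C4^{-L}.
\]
The same bounds hold for the estimator of $V-V^i$. They hold for $\widehat V$ without the term $\eps/2$, since no weight is involved. All the root mean square errors are thus at most $\eps/2+C2^{-L}$. We take for $L$ the least integer $L\geq1$ for which this is at most $\eps$. One evaluation at level $k$ uses at most $CMk^24^k$ runs, so the total number of runs is at most
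\[
\sum_{k=1}^LL4^{L-k}\cdot CMk^24^k\leq CML^44^L\leq CM\eps^{-2}\log^4(1/\eps).
\]
This proves the theorem. \qed

\subsection{Proof of Theorem \ref{th:main}}

\paragraph{Upper bounds.} Apply Theorem \ref{th:upper} with $\eps/2$. Each estimator is then within $\eps$ of its target with probability at least $3/4$. Repeat the procedure $\lceil C\log p\rceil$ times and take medians. By Hoeffding's inequality and a union bound, all the medians are within $\eps$ with probability at least $2/3$. To obtain the factor $p$ instead of $1+\Lambda$, replace $\widehat\F_k^{(i)}$ by the empirical c.d.f.\ of $4^k$ ordinary runs with output law $\F^{(i)}$, for each $i$. The proof of Theorem \ref{th:upper} then applies with $\widetilde\F^{(i)}=\F^{(i)}$ and $(p+2)4^k$ runs at level $k$.

If $V\geq v$ and all the errors are at most $\eps v/4$, then $\widehat V\geq v/2$ and
\[
\Bigl|\frac{\widehat\tau_i}{\widehat V}-\frac{\tau_i}V\Bigr|\leq\frac{|\widehat\tau_i-\tau_i|+S^i_{\rm tot}|\widehat V-V|}{\widehat V}\leq\eps .
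\]
This gives the upper bound on $\cost_p(\eps,v)$.

\paragraph{Lower bounds.} We may assume $\Lambda(39\eps)>0$, which implies $39\eps<1$. Let
\[
m=\min\bigl\{p-1,\ \lceil\Lambda(39\eps)/(4500\eps^2)\rceil\bigr\}\geq s/4500,
\]
and let $\mathcal J$ be the family of subsets of $\{1,\dots,p-1\}$ with at most $m$ elements. Theorem \ref{th:count}, applied with $3\eps$, provides codes $f_J$, $J\in\mathcal J$, for which $\tau_i\geq3\eps$ if $i\in J$ and $\tau_i=0$ otherwise.

For the normalized indices, choose a Borel set $B$ with $D(\ind_B)\geq8v$ and consider the codes $\tilde f_J(x)=\frac12(f_J(x)+\ind_B(x_p))$. For two distributions on $\{0,\frac12,1\}$, one has $W_2^2\geq\frac12W_1$, and $W_1$ is at least the absolute difference of the means. Hence $\tau_i(\tilde f_J)\geq\frac14\tau_i(f_J)$ for $i<p$, and
\[
\tfrac14\geq V(\tilde f_J)\geq\tau_p(\tilde f_J)\geq\tfrac18D(\ind_B)\geq v .
\]
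Thus $\tilde f_J$ is admissible, and for $i<p$ its total index is at least $3\eps$ if $i\in J$ and is $0$ otherwise.

In both problems, a given answer is accurate within $\eps$ for at most one $J\in\mathcal J$, and all the codes take their values in $\{0,\frac12,1\}$. Once its auxiliary randomness is fixed, a procedure with $T$ runs gives at most $3^T$ different answers on these codes. So its probabilities of success have a sum over $J$ of at most $3^T$, and $3^T\geq\frac23\#\mathcal J$. Since $\#\mathcal J\geq2$, we get $T\geq c\log\#\mathcal J$. Finally, $\#\mathcal J\geq\max\{2,(p-1)/m\}^m$, whence
\[
T\geq c\,m\log(ep/m).
\]
The function $x\mapsto x\log(ep/x)$ is increasing and concave on $[0,p]$ and vanishes at $0$. As $m\geq s/4500$, the lower bound follows. \qed

\subsection{Proof of Proposition \ref{prop:clt}}

Let $k_0=\lceil\log_4\log N\rceil$ and $L=\lceil\log_4(N\log N)\rceil$, and take the weights associated with $\eps=2^{-L}$. Then $M\leq C(1+\Lambda(0))$. In \eqref{eq:ml}, replace the levels $k\leq k_0$ by the average of $N$ independent copies of $Y_{i,k_0}$, and do the same for $\widehat V$. The number of runs is at most $CM(Nk_0^24^{k_0}+L^44^L)\leq CMN\log^5N$.

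Let $\bar\tau_i$ and $\bar V$ be the averages of $\frac12W_2^2(\F,\F^{(i)})$ and $\frac12W_2^2(\F,\F')$ over these $N$ draws of the distributions. By \eqref{eq:size} and \eqref{eq:level}, the difference $\widehat\tau_i-\bar\tau_i$ has mean $O(2^{-L})$ and variance at most $C(4^{-k_0}+2^{-L})/N+C4^{-L}$. Its mean square is thus $o(1/N)$, and the same holds for $\widehat V-\bar V$. The central limit theorem for $(\bar\tau_i,\bar V)$ and the delta method give the result for $\widehat S^i_{\rm tot}=\widehat\tau_i/\widehat V$, defined as $0$ if $\widehat V=0$. \qed

\subsection{Proof of Proposition \ref{prop:ball}}

Let $k$ be the least integer with $4^k\geq\eps^{-1}\delta^{-2}$. Use level $k$ of Section \ref{ssec:proc}, together with $4^k$ ordinary runs for each of $\F_1$ and $\F_2$, and plug the estimated c.d.f.'s into $T$. Let $F$ be one of $\F$, $\F'$ and $\widetilde\F^{(i)}$. By \eqref{eq:lip}, Proposition \ref{prop:emul} and Markov's inequality, the error on $W_2^2(\F_1,F)-W_2^2(\F_1,\F_2)$ exceeds $\delta$ with probability at most $C4^{-k}\delta^{-2}\leq C\eps$. Moreover, $\widetilde\F^{(i)}=\F^{(i)}$ with probability at least $1-\eps$, and $\F'$ and $\F^{(i)}$ satisfy the same condition on near ties as $\F$. Each of the indicators $T(\F)$, $T(\F')$, $T(\F^{(i)})$ is therefore computed correctly, except with probability at most $C\eps$.

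Averaging over $\lceil\eps^{-2}\rceil$ independent replications gives estimators of \eqref{eq:ball} with bias at most $C\eps$ and variance at most $\eps^2$. The number of runs is at most $CM\eps^{-2}k^24^k$, as claimed. \qed

\end{document}
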